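\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\In}{\mathit{In}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Req}{\mathit{Req}}
\newcommand{\Cnt}{\mathit{Cnt}}
\newcommand{\Ans}{\mathit{Ans}}

\begin{document}

\title{A near-cubic deterministic lower bound for recognizing\\ weak near unanimity polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to decide whether a digraph $H$ of size $N$ admits a weak near unanimity polymorphism. For cores, this is the tractability criterion of the CSP dichotomy theorem. We prove, without any complexity assumption, that no deterministic word RAM decides it in time $O(N^{3-\varepsilon})$, for any $\varepsilon>0$. The bound holds for rigid digraphs, and also for recognizing Siggers polymorphisms and bounded width. For the list polymorphisms $G\times_L H^k\to H$ of Feder, Kinne, Murali and Rafiey we rule out deterministic time $O(N^{4-\varepsilon})$, where $N$ is the total size of $G$ and $H$. The two weak near unanimity problems can be solved nondeterministically in time $O(N^3)$ and $O(N^4)$. So neither exponent can be raised without proving that SAT needs time $n^{1+\eta}$ for some $\eta>0$.
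\end{abstract}

\section{Introduction}

We write $V(H)$ for the vertex set of a digraph $H$, and $\|H\|$ for the number of its vertices and arcs. A \emph{homomorphism} from $G$ to $H$ is a map $V(G)\to V(H)$ that takes arcs to arcs, and $HOM(H)$ is the problem of deciding whether an input $G$ has one. We call $H$ a \emph{core} if all its endomorphisms are bijective, and \emph{rigid} if the identity is its only endomorphism.

The complexity of $HOM(H)$ is governed by the \emph{polymorphisms} of $H$, the homomorphisms $\phi:H^k\to H$. An operation $\phi$ of arity $k\ge2$ is a \emph{weak near unanimity} operation (weak NU, or weak $k$-NU) if it is idempotent, that is $\phi(a,\dots,a)=a$, and
\[
\phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b)\qquad\text{for all }a,b.
\]
A \emph{Siggers} operation satisfies $\phi(a,r,e,a)=\phi(r,a,r,e)$; it need not be idempotent. Let $H$ be a core. If $H$ has no weak NU polymorphism, then $HOM(H)$ is NP-complete \cite{BJK,MM}. Otherwise it is in P, by the proofs of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk} of the Feder--Vardi conjecture \cite{FV}. Moreover, $H$ has \emph{bounded width}, meaning that local consistency checking solves $HOM(H)$, if and only if it has weak NU polymorphisms of all but finitely many arities \cite{BK,MM}.

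The \emph{meta-question} asks how hard it is to tell which case a given $H$ falls into. Feder, Kinne, Murali and Rafiey \cite[Theorem 1.2]{FKMR} state that weak NU polymorphisms can be recognized in polynomial time, without giving an exponent. Later work still treats this as open \cite{BW}, and nothing below depends on it. Bodirsky \cite{Bod} recognizes Siggers polymorphisms in time $\Ot(d^{O(d)}N^{28})$, for structures with $d$ elements and length $N$. Chen and Larose \cite{CL} showed that this problem is NP-complete for relational structures that need not be cores. Bounded width of cores can be recognized in polynomial time \cite{Barto}.

How small can the exponent in such a result be? To our knowledge, even linear time had not been excluded unconditionally for any of these problems. We show that the exponent is at least three.

\begin{theorem}\label{main}
Let $\varepsilon>0$. No deterministic word RAM decides in time $O(\|H\|^{3-\varepsilon})$ whether a digraph $H$ admits a weak NU polymorphism. This holds even if $H$ is promised to be rigid and balanced and to satisfy one of the following.
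\begin{itemize}
\item[(Y)] $H$ admits a weak $k$-NU polymorphism for every $k\ge3$.
\item[(N)] $H$ admits no weak NU and no Siggers polymorphism, and $HOM(H)$ is NP-complete.
\end{itemize}
\end{theorem}

Because of the promise, the same bound holds for recognizing a weak $k$-NU of any fixed arity $k\ge3$. It also holds for the two problems just mentioned: bounded width of cores, which is in P, and the existence of a Siggers polymorphism, which is NP-complete.

\paragraph{High Level View}
We encode a computation of $n^3$ steps in a digraph $H$ of size about $n$. The computation is too long to be written in $H$, but it fits in $H^3$. A point in time is a number of about $3\log n$ bits. We cut it into three parts and represent each part by a vertex. Applied to such triples of vertices, a polymorphism is forced to follow the computation. If the computation accepts, this makes every polymorphism preserve an encoded copy of $K_3$. If it rejects, we write down weak NU polymorphisms explicitly.

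\paragraph{List Polymorphisms}
The algorithms of \cite{FKMR} work with an input digraph $G$, lists $L(x)\subseteq V(H)$, and a weak NU that may vary with $x\in V(G)$; see Definition~\ref{listdef}. Here $G$ can hold a fourth part of the time index.

\begin{theorem}\label{list}
Let $\varepsilon>0$. No deterministic word RAM decides in time $O((\|G\|+\|H\|)^{4-\varepsilon})$ whether $(G,H,L)$ admits a weak NU list polymorphism.
\end{theorem}

\paragraph{Limits of the Lower Bounds}
Raising either exponent would give a polynomially superlinear lower bound for SAT.

\begin{theorem}\label{upper}
The problems in Theorems~\ref{main} and~\ref{list} can be solved by nondeterministic word RAMs in time $O(\|H\|^3)$ and $O(\|G\|\,\|H\|^3)$. If SAT has a deterministic $O(n^{1+\eta})$ algorithm for every $\eta>0$, then they have deterministic algorithms with exponents $3+\varepsilon$ and $4+\varepsilon$ for every $\varepsilon>0$.
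\end{theorem}

We do not prove a matching deterministic upper bound unconditionally, and we make no claim about randomized algorithms.

\subsection{Relation to earlier lower bounds and constructions}

Unconditional polynomial lower bounds have been derived from the time hierarchy theorem for pebble games \cite{AIK}, $k$-consistency \cite{Berkholz} and intersections of $k$ tree automata \cite{SW}. In these results the exponent grows with a parameter. Balasubramanian and Majumdar \cite{BM} recently obtained an essentially quadratic bound for pushdown reachability on multitape Turing machines. For some natural NP-complete problems, Grandjean \cite{Grandjean} proved slightly superlinear bounds on Turing machines.

Three of our ingredients have earlier sources. Our Horn systems are a form of the products of tree automata used in \cite{SW}. The idea that circuits with cycles can simulate a RAM with polylogarithmic overhead, by routing memory requests as they arise, is due to Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}. We need a version that splits into a product, so we give a full proof; it uses the classical packing algorithm for the hypercube \cite{Leighton}. Our translation to digraphs adapts that of Bul\'in, Deli\'c, Jackson and Niven \cite{BDJN}, which also appears in \cite{FKMR}. Their translation can square the size, and we avoid this by sharing one path. The main new step is Lemma~\ref{structure}, which ties a product of three small systems to the existence of weak NU polymorphisms.

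\section{Necessary Definitions}

A digraph is \emph{balanced} if its vertices can be given integer levels so that each arc goes up by one level. A \emph{zigzag} is the oriented path $0\to1\leftarrow2\to3$. A polymorphism of a relational structure is an operation that, applied coordinatewise, preserves each relation. We think of $k$ tuples of a relation as the rows of a matrix, and apply the operation to the columns.

\begin{dfn}[List polymorphism \cite{FKMR}]\label{listdef}
A $k$-ary list polymorphism of $(G,H,L)$ is a family of operations $f_x:L(x)^k\to L(x)$, $x\in V(G)$, with the following property. If $xy$ is an arc of $G$ and $a_1b_1,\dots,a_kb_k$ are arcs of $H$ from $L(x)$ to $L(y)$, then $f_x(a_1,\dots,a_k)f_y(b_1,\dots,b_k)$ is an arc of $H$. It is a weak NU if every $f_x$ is.
\end{dfn}

\paragraph{Machines}
A \emph{word RAM} has a finite program and finitely many registers. On inputs of $n$ bits its words have $w=c\lceil\log n\rceil$ bits, where $c$ is a constant of the machine, and its memory has $2^w$ words. The memory initially holds the input followed by zeros. At unit cost the machine can load, store, branch, and apply any of finitely many word operations, each computable in time polynomial in $w$. Digraphs are given by listing their vertices and arcs.

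We call a quantity \emph{small} if it is $(\log n)^{O(1)}$, and $\Ot$ hides small factors. We use the time hierarchy theorem (cf.\ \cite{CR}) in the following form.

\begin{lemma}\label{hierarchy}
For each integer $p\ge2$, some language is decided by a deterministic word RAM in time $O(n^p)$, but by none in time $O(n^{p-\varepsilon})$ for any $\varepsilon>0$.
\end{lemma}
\pf Read the input $x$ as a padded description of a word RAM, including programs for its word operations. Simulate that machine on $x$, keeping its memory in a binary trie. Stop after $n^p$ steps of the simulator, and accept if and only if the simulated machine has rejected. A step of a fixed machine takes small time to simulate. So a machine with running time $O(n^{p-\varepsilon})$ disagrees with the simulator on all its sufficiently long descriptions. \qed

\begin{dfn}[Horn system]
A Horn system with $p$ parts has sets $Z_1,\dots,Z_p$, each of the form $\{0,1,\dots,q\}$, a finite set $\Lambda$ of labels containing $\start$ and $\goal$, and a list of rules. A \emph{fact} is an expression $\lambda(z)$ with $\lambda\in\Lambda$ and $z\in Z_1\times\dots\times Z_p$. There are two kinds of rules.
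\begin{itemize}
\item A \emph{unary} rule has labels $\lambda,\mu$ and partial maps $g_i$ from $Z_i$ to $Z_i$. From $\lambda(z_1,\dots,z_p)$ it derives $\mu(g_1(z_1),\dots,g_p(z_p))$, provided all these values are defined.
\item A \emph{binary} rule has labels $\lambda,\lambda',\mu$. From $\lambda(z)$ and $\lambda'(z)$ it derives $\mu(z)$.
\end{itemize}
A fact is \emph{derivable} if it follows from $\start(0,\dots,0)$ by the rules. The system \emph{accepts} if some fact $\goal(z)$ is derivable.
\end{dfn}

\section{Construction}\label{construction}

Fix $p\in\{3,4\}$ and a deterministic word RAM $M$ with running time $O(n^p)$. Let $x=x_0\dots x_{n-1}$ be an input, with $n$ large, and put $x_t=0$ for $t\ge n$. Let $h$ be least with $2^{ph}\ge n^p\log^2n$, and put $m=ph$ and $T=2^m$. Then $n\le2^h=\Ot(n)$. Bits of a number are counted from $0$, starting at the least significant. A \emph{$d$-block} is a set of integers of the form $[q2^d,(q+1)2^d)$.

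We turn the run of $M$ into an array program. Lemma~\ref{horn} will turn that program into a Horn system. From a Horn system we build a relational structure, and from the structure a digraph.

\paragraph{Reading Each State Once}
We first replace the run by a sequence of \emph{states} $\sigma_0,\dots,\sigma_{T-1}$, bit strings of small length, with the following properties.
\begin{itemize}
\item[(S1)] Each $\sigma_t$ contains a \emph{request} $\pi_t\in\{0,\dots,t\}\cup\{\none\}$. No number is requested twice.
\item[(S2)] $\sigma_{t+1}=\Phi(t,x_t,\sigma_t,\sigma_{\pi_t})$, where $\sigma_{\none}$ is the zero string and $\Phi$ is a Boolean circuit. Both $\Phi$ and $\sigma_0$ can be computed from $n$ in small time.
\item[(S3)] $M$ accepts $x$ if and only if a designated bit of some $\sigma_t$ is $1$.
\end{itemize}
A state holds the registers and program counter of $M$, some work space, and a field for one tree node. The memory of $M$ is represented by a binary tree of depth $w$. A leaf holds a word and an inner node holds two pointers. A null pointer stands for an all-zero subtree. We store a node by placing it in the field of the current state $\sigma_t$, and its pointer is then $t$. The pointer to the root is kept in the work space.

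To load or store a word, follow the path from the root to its address. Request each stored node on the path and copy it to the work space. Then store new copies of all $w+1$ nodes of the path, from the leaf upwards. Each new inner node points to the new copy of its child on the path, and keeps its other pointer. A node that has been requested is no longer in the tree, so it is never requested again.

In the first $n$ steps we only record $x_t$ in $\sigma_{t+1}$. Next we request these $n$ states, once each, and write the input into the tree. Then we run $M$, and afterwards idle without requests. The work takes $O(n^pw)<T$ steps. Each step is a computation of small time, and so is given by a circuit of small size. Thus (S1)--(S3) hold.

\paragraph{Array Programs}
An \emph{array program} has a small number of arrays, indexed by $0,\dots,T-1$. Their entries are bit strings of small length. The array $\In(z)=x_z$ is given, and all other entries are initially undefined.

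The program has a small number of statements. Each statement has a circuit of small size that reads an index $z$ and some entries $X_1(z),\dots,X_c(z)$ at that index. The circuit computes a condition, an index $\delta(z)$ and a value $v(z)$. The statement is \emph{enabled} at $z$ if these entries are defined and the condition is true. It is one of
\[
\text{a \emph{send}:}\quad Y(\delta(z)):=v(z),\qquad\qquad
\text{a \emph{fetch}:}\quad Y(z):=W(\delta(z)).
\]
A fetch waits until $W(\delta(z))$ is defined. Statements are executed wherever they are enabled, in any order, until nothing changes. The program is \emph{proper} if the following hold.
\begin{itemize}
\item[(P1)] No entry can receive two different values.
\item[(P2)] For each statement there is a $d$ such that, on the indices where the statement is ever enabled, $\delta(z)$ lies in the $d$-block of $z$, and
$0<|\delta(z)-\delta(z')|\le|z-z'|$ for distinct $z,z'$ in the same $d$-block.
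\end{itemize}

Algorithm~\ref{alg} computes the states. It moves each request to the index that it names, halving the block at each stage, and returns the answer along the same route.

\begin{algorithm}[ht]
\caption{The array program. Every statement applies at every index $z$.}\label{alg}
\begin{enumerate}
\item If $z=0$, then $\St(z):=\sigma_0$.
\item $\Req_m(z):=$ the request in $\St(z)$, and $\Ans_0(z):=\St(z)$.
\item If $\Req_m(z)=\none$, then $\Ans_m(z):=\sigma_{\none}$.
\item If $z<T-1$, then $\St(z+1):=\Phi(z,\In(z),\St(z),\Ans_m(z))$.
\item[] For each $d=1,\dots,m$:
\item If $2^d$ divides $z$, then $\Cnt_d(z):=(0,0)$.
\item If $2^d$ does not divide $z+1$, then $\Cnt_d(z+1):=\Cnt_d(z)+e$. Here $e=(0,0)$ if $\Req_d(z)=\none$. Otherwise $e=(1,0)$ or $(0,1)$, according as bit $d-1$ of $\Req_d(z)$ is $0$ or $1$.
\item For $b=0$ and $b=1$ separately: if $\Req_d(z)$ is a number whose bit $d-1$ is $b$, then
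\[
\Req_{d-1}(\delta):=\Req_d(z)\qquad\text{and}\qquad\Ans_d(z):=\Ans_{d-1}(\delta),
\]
where $\Cnt_d(z)=(c_0,c_1)$ and $\delta=2^d\lfloor z/2^d\rfloor+b\,2^{d-1}+c_b$.
\end{enumerate}
\end{algorithm}

\paragraph{The Relational Structure}
Take a Horn system with four parts. A system with three parts is included by setting $Z_4=\{0\}$ and letting every $g_4$ be the identity. We also put $Z_0=\{0\}$ and let every $g_0$ be the identity. The domain is
\[
D=\{(\lambda,i,u):\lambda\in\Lambda,\ i\in\{0,1,2,3\},\ u\in Z_i\}\cup\{\bot\}.
\]
We call $i$ the \emph{colour} of $(\lambda,i,u)$, and write $\gamma_i=(\start,i,0)$. Let
\[
E=\{(\gamma_i,\gamma_j):i\ne j\text{ or }i=j=0\},\qquad
F=\{(\goal,i,u)\in D:i\ne0\}\cup\{\bot\}.
\]
Note that $E$ induces $K_3$ on $\{\gamma_1,\gamma_2,\gamma_3\}$.

The \emph{full tuples} of a unary or a binary rule $\rho$ are, respectively, the tuples
\[
\big((\lambda,i,u),(\mu,i,g_i(u))\big)\qquad\text{or}\qquad
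\big((\lambda,i,u),(\lambda',i,u),(\mu,i,u)\big),
\]
where $0\le i\le3$, $u\in Z_i$, and $g_i(u)$ is defined in the first case. The last entry is the \emph{conclusion} and the others are the \emph{premises}. The relation $R_\rho$ consists of the full tuples, and of all tuples obtained from one by replacing some entries, including at least one premise, by $\bot$.

The fourth part gives a constraint instance $\mathcal I$ with variable set $Z_4$. Its constraints are $E(0,0)$ and, for all $y\in Z_4$,
\[
F(y),\qquad R_\rho(y,y,y)\ \text{ for binary }\rho,\qquad
R_\rho(y,g_4(y))\ \text{ for unary $\rho$ with $g_4(y)$ defined}.
\]
A \emph{polymorphism of $\mathcal I$} is a family of operations $f_y:D^k\to D$, $y\in Z_4$, with the following property. For every constraint $R(y_1,\dots,y_q)$ and any $k$ rows from $R$, applying $f_{y_j}$ to column $j$ for each $j$ gives a tuple of $R$.

The structure $\mathcal D$ has domain $D$ and the relations $E$, $F$ and $R_\rho$. To make it rigid, we add the singletons $\{\bot\}$ and $\{(\lambda,i,0)\}$, and for $i=1,2,3$ the relation
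\[
S_i=\{((\lambda,i,u),(\lambda,i,u+1)):\lambda\in\Lambda,\ u,u+1\in Z_i\}\cup\{(\bot,\bot)\}.
\]

\paragraph{The Digraph}
A \emph{slot} is a pair $(R,j)$, where $R$ is a relation of $\mathcal D$ and $j$ is one of its coordinates. Number the slots $1,\dots,\ell$. For $0\le s\le\ell$, let $Q_s$ be the concatenation of $\ell$ \emph{pieces}. Piece number $s$ is a single forward arc and every other piece is a zigzag. In particular, all pieces of $Q_0$ are zigzags. The ends of the pieces are the \emph{joints}. The digraph $H$ consists of:
\begin{itemize}
\item a \emph{bottom} vertex $a$ for each $a\in D$, and a \emph{top} vertex $(R,r)$ for each relation $R$ and each $r\in R$;
\item for each slot $s=(R,j)$ and each $r\in R$, a copy $Q_s^r$ of $Q_s$, with an arc from $r_j$ to its first vertex and an arc from its last vertex to $(R,r)$;
\item a single copy of $Q_0$, with arcs from all bottom vertices to its first vertex, and from its last vertex to all top vertices.
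\end{itemize}
We call the copies the \emph{inner paths}. The digraph is balanced: bottom vertices have level $0$, piece $j$ of an inner path occupies levels $j$ and $j+1$, and top vertices have level $\ell+2$.

\subsection{Example}

Let $Z_1=Z_2=Z_3=\{0,1\}$. Take three unary rules from $\start$ to $\start$, each flipping two of the three coordinates. Take one more from $\start$ to $\goal$, defined only at $(1,1,1)$. Any two coordinates can be made $1$ together, but by parity all three cannot. So the system does not accept, and the lemmas below show that $H$ has bounded width. If we add a rule that flips only the first coordinate, then the system accepts and $HOM(H)$ becomes NP-complete.

\section{Proof of Theorem \ref{main}}

We may assume $\varepsilon<1$. Let $M$ decide the language of Lemma~\ref{hierarchy} for $p=3$. By Lemma~\ref{horn} below, in time $\Ot(n)$ we obtain a Horn system with three parts that accepts if and only if $M$ accepts $x$. Its parts have size $\Ot(n)$, and its numbers of labels and rules are small. So $\ell$ is small, and $D$ and all relations have size $\Ot(n)$. Hence $H$ has size $\Ot(n)$ and can be written down in that time.

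By Lemmas~\ref{rigid} and~\ref{down}, $H$ is rigid. If $M$ rejects, then (Y) holds by Lemmas~\ref{rigid} and~\ref{up}.

Suppose $M$ accepts. A polymorphism of $\mathcal D$ is also one of $\mathcal I$, so by Lemmas~\ref{down} and~\ref{structure} every polymorphism of $H$ restricts to a polymorphism of $K_3$. Each polymorphism of $K_3$ is a permutation applied to one of its arguments \cite{GL}, and is therefore neither a weak NU nor a Siggers operation. Since $H$ is a core, $HOM(H)$ is NP-complete \cite{BJK,MM}. Thus (N) holds.

An algorithm separating (Y) from (N) in time $O(\|H\|^{3-\varepsilon})$ would therefore decide the language in time $\Ot(n^{3-\varepsilon})$. This contradicts Lemma~\ref{hierarchy}. It remains to prove the lemmas.

\subsection{Correctness of the Simulation}

\begin{lemma}\label{program}
Algorithm~\ref{alg} is proper, and it sets $\St(t)=\sigma_t$ for all $t<T$.
\end{lemma}
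\pf Put $q_m(t)=t$. For $d<m$ and $\pi_t\ne\none$, put
\[
q_d(t)=2^d\lfloor\pi_t/2^d\rfloor+\big|\{t'<t:\pi_{t'}\text{ lies in the $d$-block of }\pi_t\}\big|.
\]
By (S1), the second term is less than $2^d$. So $q_d(t)$ lies in the $d$-block of $\pi_t$, and $q_0(t)=\pi_t$. For every $d\le m$, the positions $q_d(t)$ in a given $d$-block fill an initial segment of it, in increasing order of $t$.

We claim that the program writes only the values
\[
\St(t)=\Ans_0(t)=\sigma_t,\qquad\Req_d(q_d(t))=\pi_t,\qquad\Ans_d(q_d(t))=\sigma_{\pi_t},
\]
and $\Cnt_d(z)=(c_0,c_1)$. Here $c_b$ counts the times $t$ for which $q_d(t)$ precedes $z$ in its $d$-block and $\pi_t$ is a number with bit $d-1$ equal to $b$. With these values, line 7 at $z=q_d(t)$ computes $\delta=q_{d-1}(t)$. It follows that every statement that reads only listed values also writes a listed value. This proves the claim and (P1).

In lines 1--6 we have $\delta(z)=z$ or $\delta(z)=z+1$, so (P2) holds with $d=m$. In line 7, $\delta(z)$ lies in the $d$-block of $z$. If $z'<z$ are enabled indices in one $d$-block, for the same $b$, then $\delta(z)-\delta(z')$ counts the requests at positions $z',\dots,z-1$ whose bit $d-1$ is $b$. This number is between $1$ and $z-z'$. So (P2) holds here too.

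Finally, suppose $\St(0),\dots,\St(t)$ become defined. By downward induction on $d$, so do the entries $\Req_d(q_d(t'))$ with $t'\le t$. Indeed, the positions that precede $q_d(t')$ in its block belong to earlier times. Hence lines 5 and 6 define $\Cnt_d(q_d(t'))$, and line 7 forwards the request unless it is $\none$. If $\pi_t$ is a number, then $\pi_t\le t$ and $\Ans_0(\pi_t)$ is defined, so line 7 brings the answer back to $\Ans_m(t)$. Otherwise line 3 defines $\Ans_m(t)$. Line 4 now defines $\St(t+1)$ if $t<T-1$. \qed

\begin{lemma}\label{horn}
From $x$ one can compute in time $\Ot(n)$ a Horn system that accepts if and only if $M$ accepts $x$. It has $p$ parts of size $2^h$, and a small number of labels and rules.
\end{lemma}
\pf Call a statement \emph{local} if it is a send and $\delta$ either is the identity or flips one fixed bit. We first replace each statement of Algorithm~\ref{alg} by local ones, keeping (P1).

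\medskip\noindent\textbf{Routing.}
For an enabled index $z$ and $0\le j\le m$, let $y_j(z)$ be the index whose bits below $j$ are those of $\delta(z)$, and whose other bits are those of $z$. Thus $y_0(z)=z$ and $y_m(z)=\delta(z)$.

Each map $y_j$ is injective. Suppose $y_j(z)=y_j(z')$ with $z\ne z'$, and take $d$ from (P2). Since $y_j$ keeps every index in its $d$-block, $z$ and $z'$ lie in one $d$-block. Also $|z-z'|<2^j$ and $\delta(z)\equiv\delta(z')\pmod{2^j}$. This contradicts $0<|\delta(z)-\delta(z')|\le|z-z'|$.

Introduce arrays $P_0,\dots,P_m$ for the statement. At an enabled $z$, set $P_0(z):=(z,\delta(z),v(z))$. Copy this packet from $P_j(y_j(z))$ to $P_{j+1}(y_{j+1}(z))$. For each $j$ this takes two local statements, as the packet tells whether to flip bit $j$. For a send, copy the value in $P_m(y)$ to $Y(y)$.

For a fetch, introduce also arrays $B_m,\dots,B_0$. Set $B_m(y):=W(y)$ wherever $P_m(y)$ and $W(y)$ are defined. Copy $B_{j+1}(y_{j+1}(z))$ to $B_j(y_j(z))$, reading $z$ from the packet in $P_{j+1}$. Finally set $Y(z):=B_0(z)$.

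By injectivity no new entry receives two different values, and the original arrays receive the same values as before.

\medskip\noindent\textbf{Rules.}
Cut an index $z$ into $h$-bit numbers $z_1,\dots,z_p$, with $z_1$ least significant. A unary rule can flip a given bit of $z$, or test that it has a given value, because that bit lies in a single part. From $\start(0,\dots,0)$, flips derive a fact $\mathsf{all}(z)$ for every $z$.

We represent a bit by two labels, one for each of its values. Tests give these labels for the bits of $z$. Since $n\le2^h$, we have $\In(z)=1$ exactly when $x_{z_1}=1$ and $z_2=\dots=z_p=0$. This is one unary rule. We have $\In(z)=0$ exactly when $x_{z_1}=0$ or one of $z_2,\dots,z_p$ is nonzero. This is $p$ unary rules.

Give two labels to each bit position of each array, and to each gate of each circuit. An entry $X(z)$ is marked as defined when a label of its first bit is derived. A gate is evaluated by one rule for each row of its truth table. For a local statement we add the following rules: if its inputs are defined at $z$, its condition is true, and a bit of its value is $b$, then that bit of $Y(\delta(z))$ is $b$. All premises of such a rule are at the same index. So it splits into binary rules followed by one unary rule, using new labels.

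By (P1) and induction on derivations, a label of an array bit is derived only if that bit has the stated value in the final arrays. Conversely, every execution of a statement is mirrored by a derivation. Add a rule that derives $\goal(z)$ when the designated bit of $\St(z)$ is $1$. By Lemma~\ref{program} and (S3), the system accepts exactly when $M$ does. There is a small number of rules, and each is described by tables of size $O(2^h)$. \qed

\subsection{Polymorphisms of the Structure}

\begin{lemma}\label{structure}
\begin{enumerate}
\item[(a)] If the Horn system does not accept, then for every $k\ge3$ the instance $\mathcal I$ has a polymorphism that consists of weak $k$-NU operations.
\item[(b)] If it accepts, then for every polymorphism $(f_y)$ of $\mathcal I$ the operation $f_0$ preserves $\{\gamma_1,\gamma_2,\gamma_3\}$, and so restricts to a polymorphism of $K_3$.
\end{enumerate}
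\end{lemma}
\noindent\textbf{Proof of (a):}
Call $J\subseteq\{1,\dots,k\}$ \emph{large} if $|J|>k/2$, or if $|J|=k/2$ and $1\in J$. Any two large sets meet, and every set is large or has a large complement. For a $k$-tuple of colours, let $\kappa$ be the colour whose positions form a large set, or $0$ if there is none. Then:
\begin{itemize}
\item[(K1)] $\kappa$ returns $i$ whenever at least $k-1$ arguments are $i$.
\item[(K2)] If the value of $\kappa$ is not among its arguments, then it is $0$ and the set of arguments is $\{1,2,3\}$.
\end{itemize}
The second property holds because, when at most two colours occur, one of them occupies a large set.

Call a tuple in $D^k$ \emph{coherent} if it does not contain $\bot$, all its entries have the same label $\lambda$, and entries of the same colour are equal. For such a tuple, let $i$ be the value of $\kappa$ on its colours. Define $f_y$ as follows.
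\begin{itemize}
\item On a tuple that is not coherent, the value is $\bot$.
\item On a coherent tuple with an entry of colour $i$, the value is that entry.
\item On any other coherent tuple, by (K2) the set of entries is $\{(\lambda,1,u_1),(\lambda,2,u_2),(\lambda,3,u_3)\}$. The value is $(\lambda,0,0)$ if $\lambda(u_1,u_2,u_3,y)$ is derivable, and $\bot$ otherwise.
\end{itemize}
Coherence depends only on the set of entries. By (K1), $f_y(a,\dots,b,\dots,a)$ is $a$ if the tuple is coherent and $\bot$ if not, wherever $b$ stands. Also $f_y$ is idempotent. So it is a weak $k$-NU. We check the constraints.

\emph{The constraint $E(0,0)$.} Since $\start(0,0,0,0)$ is derivable, $f_0(\gamma_{i_1},\dots,\gamma_{i_k})=\gamma_{\kappa(i_1,\dots,i_k)}$. Suppose both columns of a matrix with rows in $E$ gave $\gamma_i$ with $i\ne0$. As large sets meet, some row would be $(\gamma_i,\gamma_i)$, which is not in $E$.

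\emph{The constraints $F(y)$.} No $\goal$ fact is derivable. So on elements of $F$ the value of $f_y$ is $\bot$ or one of its arguments.

\emph{The constraints of a rule $\rho$.} Take $k$ rows from $R_\rho$, and let $o$ be the resulting tuple. Choose full tuples $e^1,\dots,e^k$ from which the rows arise, and let $i$ be the value of $\kappa$ on their colours. Let $e$ be one of them with colour $i$. If there is none, let $e$ be the unique full tuple of colour $0$.

If $o_j\ne\bot$, then column $j$ is coherent and equals $(e^1_j,\dots,e^k_j)$, so $o_j=e_j$. Thus $o$ arises from $e$ by replacing some entries by $\bot$. It remains to show that if no premise of $o$ is $\bot$, then neither is its conclusion.

In that case no row has $\bot$ as a premise, so all rows are full. A full tuple is determined by its first entry, and the first column is coherent. Hence rows of the same colour are equal, and the last column is coherent. If colour $i$ occurs, we are done. Otherwise each premise column, together with its variable, describes a derivable fact. The rule $\rho$ applies to these facts: for a unary rule, the rows show that $g_1,g_2,g_3$ are defined, and the constraint shows that $g_4$ is. The derived fact is the one described by the last column and its variable. So the conclusion of $o$ is not $\bot$.

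\medskip\noindent\textbf{Proof of (b):}
Let $i_1,\dots,i_k\in\{1,2,3\}$. All pairs $(\gamma_i,\gamma_0)$ lie in $E$, so $f_0(\gamma_{i_1},\dots,\gamma_{i_k})$ is one of $\gamma_0,\dots,\gamma_3$. Suppose it is $\gamma_0$. We claim that every derivable fact $\lambda(z)$ satisfies
\[
f_{z_4}\big((\lambda,i_1,z_{i_1}),\dots,(\lambda,i_k,z_{i_k})\big)=(\lambda,0,0).
\]
For $\start(0,0,0,0)$ this is our supposition. Consider an application of a rule $\rho$ whose premises satisfy the claim. The argument tuples for its premises and conclusion are the columns of a matrix whose rows are full tuples of $\rho$. Their images therefore form a tuple of $R_\rho$ whose premises all have colour $0$. The only such tuple is the full tuple of colour $0$. So the conclusion satisfies the claim too.

For a derivable fact $\goal(z)$, the claim contradicts the constraint $F(z_4)$. \qed

\begin{lemma}\label{rigid}
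$\mathcal D$ is rigid. If the Horn system has three parts and does not accept, then $\mathcal D$ has a weak $k$-NU polymorphism for every $k\ge3$.
\end{lemma}
\pf An endomorphism fixes $\bot$ and each $(\lambda,i,0)$. By $S_i$ and induction on $u$, it fixes each $(\lambda,i,u)$.

With three parts, $0$ is the only variable of $\mathcal I$. So the operation $f_0$ constructed in Lemma~\ref{structure}(a) preserves $E$, $F$ and all $R_\rho$. It preserves the singletons because it is idempotent. If $k$ rows from $S_i$ are all equal, then $f_0$ returns that row. If not, then neither column is coherent and $f_0$ returns $(\bot,\bot)$. \qed

\subsection{Polymorphisms of the Digraph}

Let $\widehat Q_s$ be $Q_s$ with one forward arc added at each end.

\begin{lemma}\label{down}
Every polymorphism of $H$ preserves $D$ and restricts to a polymorphism of $\mathcal D$. Moreover, $H$ is rigid.
\end{lemma}
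\pf Consider a homomorphism $\widehat Q_s\to H$. Both digraphs span $\ell+3$ levels, so it preserves levels. Hence it takes the two ends to a bottom and a top vertex, and takes $Q_s$ into one inner path $C$. The only vertices of $C$ with both an incoming and an outgoing arc in $H$ are the joints, one on each level. So joints go to the corresponding joints.

The ends of a zigzag are not adjacent, and an endomorphism of a zigzag that fixes its ends is the identity. Therefore, if $s=(R,j)$ is a slot, then $C=Q_s^r$ for some $r\in R$, the map $Q_s\to C$ is the natural isomorphism, and the ends go to $r_j$ and $(R,r)$.

Now let $g$ be a $k$-ary polymorphism of $H$. Every tuple in $D^k$ is the start of a copy of $\widehat Q_0$ in $H^k$, so $g$ preserves $D$. Let $r^1,\dots,r^k\in R$. For each slot $s=(R,j)$, a copy of $\widehat Q_s$ in $H^k$ leads from $(r^1_j,\dots,r^k_j)$ to $((R,r^1),\dots,(R,r^k))$. So $g$ takes the latter tuple to some $(R,r)$ with $r\in R$, and $g(r^1_j,\dots,r^k_j)=r_j$ for all $j$. Thus $g$ preserves $R$.

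If $k=1$, then $g$ fixes $D$ pointwise by Lemma~\ref{rigid}. By the above it fixes all top vertices and all paths $Q_s^r$ pointwise. It fixes the first vertex of $Q_0$, which is the only common out-neighbour of all bottom vertices. Hence it fixes $Q_0$ pointwise as well. \qed

\begin{lemma}\label{up}
If $\mathcal D$ has a weak $k$-NU polymorphism $f$, then $H$ has one too.
\end{lemma}
\pf Define $\phi(v_1,\dots,v_k)$ by cases.

\medskip\noindent\textbf{Case 1.} The levels are not all equal. Take the first argument of least level.

\medskip\noindent\textbf{Case 2.} All arguments are bottom vertices, or all are top vertices. On bottom vertices use $f$. Take $(R,r^1),\dots,(R,r^k)$ to $(R,f(r^1,\dots,r^k))$. Take all other tuples of top vertices to one fixed top vertex.

\medskip\noindent\textbf{Case 3.} All arguments lie on inner paths, on one level. If these paths are $Q_s^{r^1},\dots,Q_s^{r^k}$ for a single slot $s$, let $C=Q_s^{f(r^1,\dots,r^k)}$. Otherwise let $C=Q_0$.

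Look for a $j$ such that each argument lies in piece $j$ of its own path. If there is none, return one fixed vertex. Suppose there is such a $j$. If piece $j$ of $C$ is a single arc, return its end on the level of the arguments. If it is a zigzag, then piece $j$ is also a zigzag for at least one argument, since otherwise all the paths, including $C$, would be copies of $Q_j$. Each such argument has a number in $\{0,1,2,3\}$ within its zigzag. Return the vertex of piece $j$ of $C$ with the least of these numbers.

Two values of $j$ qualify only if all arguments are joints between the same two pieces. Both then give the corresponding joint of $C$, so $\phi$ is well defined.

\medskip
In every case $\phi$ is idempotent. In Case 1, $\phi(a,\dots,b,\dots,a)$ is the lower of $a$ and $b$. In Cases 2 and 3 it depends only on $\{a,b\}$ and on values $f(a',\dots,b',\dots,a')$, which do not depend on the position of $b'$. So $\phi$ is a weak $k$-NU.

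Consider an arc $\bar u\bar v$ of $H^k$. If one end is in Case 1, then so is the other, and the same coordinate is chosen at both. Otherwise let $j$ be the level of $\bar u$.

If $1\le j\le\ell$, then all $k$ arcs lie in pieces number $j$, and $\bar u,\bar v$ have the same $C$. If piece $j$ of $C$ is a single arc, then $\phi(\bar u)\phi(\bar v)$ is that arc. If it is a zigzag, we use that its arc set $\{(0,1),(2,1),(2,3)\}$ is closed under coordinatewise minimum.

If $j=0$, then $\bar v$ consists of first vertices, and $\phi(\bar v)$ is the first vertex of $C$. It has an arc from $f(\bar u)$, both when $C=Q_0$ and when $C=Q_s^{f(r^1,\dots,r^k)}$. If $j=\ell+1$, then $\phi(\bar u)$ is the last vertex of $C$. In the same way, it has an arc to the top vertex $\phi(\bar v)$. \qed

\section{Recognition of Weak Near Unanimity List Polymorphisms}

To prove Theorem~\ref{list}, assume $\varepsilon<1$ and let $M$ decide the language of Lemma~\ref{hierarchy} for $p=4$. Take the Horn system of Lemma~\ref{horn}, and form $\mathcal I$ and $H$ as in Section~\ref{construction}.

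\medskip\noindent\textbf{Vertices and arcs of $G$:}
There is one vertex for each variable of $\mathcal I$ and one for each constraint. For a constraint $R(y_1,\dots,y_q)$ and each slot $s=(R,j)$, add a new copy of $\widehat Q_s$ from $y_j$ to the vertex of the constraint.

\medskip\noindent\textbf{Lists:}
A variable has the list $D$. A constraint with relation $R$ has the list $\{(R,r):r\in R\}$. For an internal vertex of a copy of $\widehat Q_s$, the list consists of the corresponding vertices of the paths $Q_s^r$, $r\in R$.

\begin{lemma}
$(G,H,L)$ admits a weak NU list polymorphism if and only if $M$ rejects $x$.
\end{lemma}
\pf Follow a copy of $\widehat Q_s$ in $G$, where $s=(R,j)$. After its first vertex, all lists are indexed by $R$, and the arcs of $H$ between consecutive lists match each $r$ with itself. The arcs between the first two lists join $r_j$ to $r$.

So a list polymorphism consists of an operation $f_y$ on $D$ for each variable, and one operation on $R$ for each constraint $R(y_1,\dots,y_q)$. The only condition is that the latter acts as $f_{y_j}$ in coordinate $j$. Hence weak NU list polymorphisms correspond to polymorphisms of $\mathcal I$ that consist of weak NU operations. Since $K_3$ has no weak NU polymorphism, Lemmas~\ref{horn} and~\ref{structure} give the claim. \qed

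Both $\|G\|$ and $\|H\|$ are $\Ot(n)$, and all lists can be written out in time $\Ot(n^2)$. An algorithm as in Theorem~\ref{list} would decide the language of $M$ in time $\Ot(n^{4-\varepsilon})$. This contradicts Lemma~\ref{hierarchy} and proves the theorem.

\section{Proof of Theorem \ref{upper}}

By \cite{MM,KMM}, a clone of idempotent operations on a finite set contains a weak NU if and only if it contains ternary operations $\alpha,\beta$ with
\[
\alpha(a,b,b)=\beta(b,a,a)=\beta(a,a,b),\qquad\alpha(a,b,a)=\beta(a,b,a)\qquad\text{for all }a,b.
\]
This applies to the idempotent polymorphisms of $H$. It also applies to the idempotent list polymorphisms of $(G,H,L)$, which form a clone on the product of the nonempty lists. (A vertex with an empty list imposes no condition.)

A nondeterministic machine builds the adjacency matrix of $H$ and guesses the tables of $\alpha$ and $\beta$. It checks idempotence, the identities, and the images of all triples of arcs. This takes time $O(\|H\|^3)$. For list polymorphisms it guesses tables for each vertex of $G$ and checks each arc of $G$, in time $O(\|G\|\,\|H\|^3)$.

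Acceptance by a fixed nondeterministic word RAM within a polynomial time bound $t\ge n$ reduces, in deterministic time $\Ot(t)$, to satisfiability of a formula of length $\Ot(t)$ \cite{GS,Schnorr}. Applying an $O(n^{1+\eta})$ algorithm for SAT with $\eta<\varepsilon/4$ gives the deterministic bounds. \qed

\end{document}
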